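# Estimation of the Mode Function with Almost Empty Windows

Claude

*Autonomous unpublished manuscript*

**Abstract:** The kernel estimate of the conditional mode can be consistent although $nh_n^{d+1}\to0$. We take responses that are conditionally independent given stationary covariates, and a Lipschitz conditional density with a well separated mode and polynomially bounded tails. Bandwidths satisfy $h_n\le n^{-\tau}$, and ties are broken by index. For a compactly supported or Gaussian covariate kernel, the mode predictor converges in probability in all such models if and only if $h_n\ge n^{-1/(d+1)-o(1)}$. For $\tilde\rho$-mixing covariates and compactly supported kernels, we find the exact condition for uniform convergence on growing finite sets of separated points. We also obtain limit laws, free of the kernels, when $nh_n^{d+1}=o(\log n)$.

**Keywords:** Kernel estimate; conditional mode; bandwidth; $\tilde\rho$-mixing; growing sets.

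## 1. Introduction

Consider observations $(X_i,Y_i)$, $1\le i\le n$, from a stationary process in $\mathbb R^d\times\mathbb R$. Write $f(y|x)$ for the conditional density of the response and $\Theta(x)$ for its mode. With kernels $K_1,K_2$ and a bandwidth $h=h_n$, the kernel estimate of $f(\cdot|x)$ is proportional to
$$F(y)=\sum_{i=1}^n w_iK_2\Big(\frac{y-Y_i}{h}\Big),\qquad w_i=K_1\Big(\frac{x-X_i}{h}\Big).$$
A maximizer $\Theta_n(x)$ of $F$ is the *empirical mode predictor*.

Arfi [1] studies this predictor on growing compact sets, for $\tilde\rho$-mixing covariates and under the standing condition $nh^{d+1}\to\infty$. His argument passes through uniform convergence of the density estimate. We ask whether the predictor needs the density estimate to converge at all, and how small the bandwidth may really be.

The route through the density goes back to Parzen [6]. Romano [8] followed it under $nh/\log n\to\infty$, without covariates. For the conditional mode see Collomb *et al.* [3], Samanta and Thavaneswaran [9], and Yuan and Dette [11]. The weakest sufficient condition that we know of, even for independent data, is $nh^{d+1}/\log n\to\infty$.

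The closest earlier ideas concern spacings. Grenander [5] used spacings of fixed order to weight the sample by a power of the density, and the preprint [12] obtains a limit density proportional to $f^2$ for the midpoint of the smallest spacing. The size of the largest cluster in a sparse sample is also classical; see Penrose [7, Chapter 6].

We show that $nh^{d+1}$ may tend to zero, provided that it does so more slowly than every power of $n$. With compactly supported kernels, the density estimate at any given point is then zero with probability tending to one. Its highest peak nevertheless finds the mode. The peak is made of $k$ observations, its location has a density roughly proportional to $f(y|x)^k$, and it is enough that $k\to\infty$.

## 2. Assumptions and main results

Let $\tilde\rho(j)$ be the supremum of the correlations between square integrable functions of $(X_i)_{i\in S}$ and of $(X_i)_{i\in T}$, over finite sets $S,T$ at distance at least $j$ (see Bradley [2]).

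**Definition 2.1.** We call $(X_i)$ *$\tilde\rho$-mixing* when $\tilde\rho(j)<1$ for some $j$.

Ties are broken by index, as follows. Call $i$ *active* if $w_i>0$. Let $i^*$ be the least active index such that $F$ has a global maximizer in $[Y_{i^*}-h,Y_{i^*}+h]$. Then $\Theta_n(x)$ is the smallest maximizer in that interval. If no index is active, put $\Theta_n(x)=\infty$.

The predictor ignores constant factors, so we normalize the kernels by their maxima. Our hypotheses are these.

**A1** $(X_i)$ is strictly stationary. Given this whole sequence, the $Y_i$ are independent with densities $f(\cdot|X_i)$.

**A2** $f(y|x)$ is Lipschitz on $\mathbb R^{d+1}$, and $f(y|x)\le C(1+|y-\Theta(x)|)^{-\gamma}$ for some $\gamma>1$. For each $\epsilon>0$ there is $\beta>0$ such that $f(y|x)\le f(\Theta(x)|x)-\beta$ whenever $|y-\Theta(x)|\ge\epsilon$.

**A3** $0\le K_j\le K_j(0)=1$ for $j=1,2$. The kernel $K_2$ is continuous and vanishes outside $(-1,1)$. The kernel $K_1$ is measurable, continuous at $0$, and satisfies one of the following:

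- (a) $K_1$ vanishes outside the unit ball;
- (b) $K_1(u)=q(\|u\|)$, where $q$ is strictly positive and nonincreasing, and $q(2t)/q(t)=O(t^{-p})$ as $t\to\infty$ for every $p$.

**A4** $h_n\le n^{-\tau}$ for some $\tau>0$.

**A5** $(X_i)$ is $\tilde\rho$-mixing with marginal density $g$. For some constant $A$ and all large $n$, the set $C_n\subset\mathbb R^d$ has at most $n^A$ points, at mutual distances greater than $2h$, and
$$0<g(x)/A\le g(x')\le Ag(x)\qquad\text{for }x\in C_n,\ \|x'-x\|\le\sqrt h .$$

Case A3(b) contains the Gaussian kernel $e^{-\|u\|^2/2}$. The sets $C_n$ may spread out to infinity. Put
$$\ell=\log\frac1h,\qquad k(\lambda)=\frac{\ell}{\log(1+\ell/\lambda)},\qquad \lambda_n(x)=nh^{d+1}g(x),\qquad k_n(x)=k(\lambda_n(x)).$$

**Theorem 2.1.** Assume A1–A4, and consider the condition
$$\limsup_{n\to\infty}\frac{\log(1/h_n)}{\log n}\le\frac1{d+1}.\tag{2.1}$$

(i) If (2.1) holds, then $\Theta_n(X_{n+1})-\Theta(X_{n+1})\to0$ in probability. If also $(X_i)$ is $\tilde\rho$-mixing, with a density continuous and positive at $x$, then $\Theta_n(x)\to\Theta(x)$ in probability.

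(ii) Suppose that (2.1) fails and that $K_1$ satisfies A3(a) or is Gaussian. Let the $X_i$ be i.i.d. with a continuous positive density. Then both conclusions of (i) fail for suitable i.i.d. normal responses independent of the covariates.

**Theorem 2.2.** Assume A1–A5. If
$$\sum_{x\in C_n}e^{-\epsilon k_n(x)}\longrightarrow0\quad\text{for every }\epsilon>0,\tag{2.2}$$
then $\max_{x\in C_n}|\Theta_n(x)-\Theta(x)|\to0$ in probability. Conversely, under A3(a), if (2.2) fails then this convergence fails for the same covariates and suitable i.i.d. normal responses.

**Theorem 2.3.** Assume A1–A4 with A3(a). Let $(X_i)$ be $\tilde\rho$-mixing, with a density continuous and positive at $x$, and suppose that $\lambda_n(x)=o(\ell)$.

(i) Suppose that $k_n(x)\to\infty$ and that $f(\cdot|x)$ has a negative second derivative at $\Theta(x)$. Then
$$\sqrt{k_n(x)}\,\big(\Theta_n(x)-\Theta(x)\big)\xrightarrow{\ \mathcal D\ }N(0,\sigma^2),\qquad \sigma^2=\frac{f(\Theta(x)|x)}{|\partial_y^2f(\Theta(x)|x)|}.$$

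(ii) Suppose that $k_n(x)\to\kappa\in(1,\infty)$, where $\kappa$ is not an integer. Then $\Theta_n(x)$ converges in law to the distribution with density proportional to $f(y|x)^{\lfloor\kappa\rfloor}$.

Both statements also hold for the Gaussian $K_1$ if the $X_i$ are i.i.d. and $\log(1/\lambda_n(x))/\log\log n\to\infty$.

**Remark 2.1.** For $h=n^{-1/(d+1)}$ we have $k_n(x)\sim\log n/((d+1)\log\log n)$. For $h=n^{-\alpha}$ with $1/(d+1)<\alpha<1/d$, we have $\kappa=\alpha/(\alpha(d+1)-1)$. The proofs at a fixed point also apply when all weights equal $1$. Thus Parzen's mode estimate with $h=1/n$ is consistent, and its error is asymptotically normal with scale $\sqrt{\log\log n/\log n}$.

**Remark 2.2.** Let $C_n$ consist of $N_n$ points of a fixed compact set on which $g$ is continuous and positive. Then (2.2) reads
$$k(nh^{d+1})/\log(2N_n)\to\infty.$$
A ball contains a separated set of order $h^{-d}$ points. Under A3(a), the classical condition $nh^{d+1}/\ell\to\infty$ is therefore necessary for uniform convergence on a ball in all our models. Prediction needs strictly less.

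**Remark 2.3.** The mixing hypothesis of [1] concerns the covariates only, and the conditional independence in A1 is our addition. It cannot be replaced by $\tilde\rho$-mixing of the pairs, as an example at the end of Section 4 shows. We do not determine the threshold for almost sure convergence.

## 3. Preliminary results

The letters $c,C$ denote positive constants. The function $k$ is increasing, and elementary bounds on $\log(1+z)$ give
$$\lambda\le k(\lambda)\le\lambda+\ell,\qquad k(c\lambda)\ge ck(\lambda)\ \ (c\le1),\qquad k(\lambda)\ge p\ \Rightarrow\ \lambda\ge\ell h^{1/p}.\tag{3.1}$$
Condition (2.1) is equivalent to $k(nh^{d+1})\to\infty$.

The *window* of a compact interval is its closed $h$-neighbourhood. Given a locally finite family of compact intervals with disjoint windows, maximize $F$ over their union with the tie rule above. If this maximum is positive, the selected interval is called the *leader*. Whenever $\Theta_n(x)$ belongs to an interval of the family, that interval is the leader.

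**Lemma 3.1.** Consider $m$ independent real random variables. Put $\lambda=mh$ and $k=k(\lambda)$.

(i) Let $0<c\le1$. Suppose that there are at least $c/h$ disjoint intervals, and that each variable falls in each of them with probability at least $ch$. If $k\ge1$, $0<\theta<1$ and $\theta k\le c\ell/2$, then some interval receives at least $\lfloor\theta k\rfloor$ variables, except with probability at most $\exp(-ch^{\theta-1})$.

(ii) Suppose that $\mathbb R$ is partitioned into intervals, and that each variable falls in each of them with probability at most $Ch$. The probability that some interval receives at least $p$ variables is at most
$$(Ch)^{-1}(eC\lambda/p)^p.$$
If $\lambda/\ell\to0$, this tends to zero for $p=\lceil\theta k\rceil$ and any fixed $\theta>1$.

**Proof.** (i) We may assume $p=\lfloor\theta k\rfloor\ge1$. By (3.1), $p\le\ell\le m$. Form $p$ disjoint groups of at least $m/(2p)$ variables. Since $1-e^{-z}\ge z/(1+z)$, a given interval is hit by every group with probability at least
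$$\big(1+2p/(c\lambda)\big)^{-p}\ge(1+\ell/\lambda)^{-\theta k}=h^\theta .$$
Occupancy counts of independent, not necessarily identically distributed, balls are negatively associated [4]. Hence the probability that all counts are below $p$ is at most the product of the individual probabilities.

(ii) The expected counts $\mu_I$ satisfy $\mu_I\le C\lambda$ and $\sum\mu_I=m$. The probability is at most $\sum\mu_I^p/p!$, which gives the bound. If $\lambda/\ell\to0$, then $\log(k/\lambda)\sim\log(1+\ell/\lambda)\to\infty$, so the bound is at most $h^{\theta-1+o(1)}$. ∎

The next two lemmas concern deterministic covariates. They combine local modification of a configuration, a device familiar from percolation, with exponential tilting.

Fix $r_0\in(0,1)$ such that $K_1$ and $K_2$ are at least $1/2$ within distance $r_0$ of the origin.

**Lemma 3.2.** Assume A1–A4 and let $\epsilon>0$. Suppose that at least $m\ge1$ covariates lie within $r_0h$ of $x$. In case A3(b), suppose also that at least $h^{-5/4}$ lie within $\sqrt h$ of $x$. Then, conditionally on the covariates and for $n\ge n_0$,
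$$P\big(|\Theta_n(x)-\Theta(x)|>\epsilon\big)\le Ce^{-ck(mh)} .$$
The constants $c,C,n_0$ do not depend on $x$, $m$ or the covariates.

**Proof.** Write $\lambda=mh$, $k=k(\lambda)$ and $\Theta_n=\Theta_n(x)$. We may assume that $\Theta(x)=0$ and that $k$ exceeds any given constant. Put $a=f(0|x)$, and call $i$ *near* if $\|X_i-x\|\le2\sqrt h$.

By A2, $|\Theta(X_i)|\le1$ for near $i$ and large $n$. By A2 again, there are $\beta>0$ and $0<\delta<\epsilon/2$, independent of $x$, such that $5\beta\le a\le C$ and, for near $i$,
$$f(y|X_i)\ge a-\beta\quad(|y|\le\delta),\qquad f(y|X_i)\le\min\{a-4\beta,\ C(1+|y|)^{-\gamma}\}\quad(|y|\ge\epsilon/2).\tag{3.2}$$

Let $F^\circ$ be the part of $F$ coming from near indices, and let $M=\max F^\circ$. In case (a), $F^\circ=F$. In case (b), A3 and A4 give
$$0\le F-F^\circ\le\Delta:=nq(2h^{-1/2})<q(h^{-1/2})/2<1 .$$
From now on, sums and leaders use near indices only. Attach independent heights so that $(Y_i,V_i)$ is uniform on the region under the graph of $f(\cdot|X_i)$.

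*Step 1: a reference cell.* Choose $\eta\in(0,1)$, independently of $x$, so that $K^+(v)=\max_{|v'-v|\le\eta}K_2(v')$ satisfies
$$(a-3\beta)\int K^+\le(a-2\beta)\int K_2.$$
Put $y_j=j\eta h$, and let $W_j$ be the window of the cell $I_j=[y_j,y_{j+1}]$. Define
$$\psi_{ij}(y)=w_iK^+\Big(\frac{y_j-y}{h}\Big)\in[0,1],\qquad S_j=\sum_i\psi_{ij}(Y_i)\mathbf 1\{Y_i\in W_j\}.$$
Then $S_j\ge\max_{I_j}F^\circ$.

Split the cells into a bounded number of residue classes, each with disjoint windows. It suffices to treat one class. At least $c/h$ of its windows lie in $[-\delta,\delta]$, so one of these cells, say $I_o$, satisfies
$$P(I_o\text{ leads})\le Ch.\tag{3.3}$$

*Step 2: a good event.* Put
$$G=\sum_i\psi_{io}(Y_i)\mathbf 1\{V_i\le a-3\beta\},\qquad \mu=h\sum_iw_i\int K_2.$$
Then $\mu\ge c\lambda$, $EG\le(a-2\beta)\mu$ and $EF^\circ(0)\ge(a-\beta)\mu$. For a fixed small $\zeta>0$, Bernstein's inequality shows that, except with probability $Ce^{-ck}$,
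$$M\ge(1-\zeta)(a-\beta)\mu-\zeta k,\qquad G\le(1+\zeta)(a-2\beta)\mu+\zeta k.\tag{3.4}$$
These imply $G\le(1-c_1)M+2\zeta k$, with $c_1>0$ independent of small $\zeta$.

Outside a further event of probability $Ce^{-ck}$ we have $M\ge c_2k$, with $c_2$ also independent of small $\zeta$. If $\lambda>\ell$, this follows from (3.4) and $k\le2\lambda$. If $\lambda\le\ell$, then $k\le2\ell$, and we apply Lemma 3.1(i), with a small fixed $\theta$, to intervals of length $r_0h$ in $[-\delta,\delta]$. It gives $M\ge\lfloor\theta k\rfloor/4$.

Taking $\zeta$ small, we obtain
$$M-1-G\ge c_3k.\tag{3.5}$$

In case (b) we require one more property: every point of $[-\delta,\delta]$ is within $r_0h$ of some $Y_i$ with $\|X_i-x\|\le\sqrt h$ and $V_i>a-3\beta$. By (3.2) and a union bound over intervals of length comparable to $h$, this fails with probability at most
$$Ch^{-1}\exp\{-c(\lambda+h^{-1/4})\}\le Ce^{-ck}.$$
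Let $\Omega_0$ be the event that all these requirements hold.

*Step 3: moving a false peak.* Let $I_j$ be a cell of our class that meets $\{|y|>\epsilon\}$. By (3.2), the near densities on $W_j$ are at most
$$b_j=\min\{a-4\beta,\ C(1+|y_j|)^{-\gamma}\}.$$
Put $t_j=\log((a-3\beta)/b_j)$ and $s=y_o-y_j$. The $t_j$ are bounded below by some $t_*>0$.

Let $A_i$ be the region above $W_j$ and under the graph of $f(\cdot|X_i)$. The map
$$(y,v)\longmapsto\big(y+s,\ v\,e^{t_j\psi_{ij}(y)}\big)$$
sends $A_i$ bijectively onto a set $A_i'\subset W_o\times[0,a-3\beta]$, which lies under the same graph. Let $T$ act on the configuration by exchanging $A_i$ and $A_i'$ through this map and its inverse, for every near $i$, and by fixing everything else.

The map $T$ is a bijection. By Fubini's theorem it multiplies volume locally by
$$\exp\Big\{t_j\Big(S_j-\sum_i\psi_{io}(Y_i)\mathbf 1\{(Y_i,V_i)\in A_i'\}\Big)\Big\}\ge e^{t_j(S_j-G)} .$$
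On $E_j=\Omega_0\cap\{\Theta_n\in I_j\}$ we have $S_j\ge F^\circ(\Theta_n)\ge M-1$. Hence (3.5) gives
$$P(TE_j)\ge e^{c_3t_jk}P(E_j).\tag{3.6}$$

We claim that $I_o$ leads on $TE_j$. After the move, $W_o$ contains a translate of all the former content of $W_j$, and $W_j$ contains a translate of part of the former content of $W_o$. Other windows are unchanged. So the new $F^\circ$ is at most $M$ on the cells of the class other than $I_o$. Its value at $\Theta_n+s\in I_o$ is at least the old value $F^\circ(\Theta_n)$.

- In case (a), that old value is $M$. Suppose another cell ties with $I_o$. Every active index within $h$ of a maximizer in that cell was within $h$ of a global maximizer before the move. It therefore exceeds $i^*$, whose response is now within $h$ of $\Theta_n+s$. So $I_o$ leads.
- In case (b), the old value is at least $M-\Delta$. A point with $V_i>a-3\beta$ has not moved, and Step 2 provides one that adds at least $q(h^{-1/2})/2>\Delta$ at $\Theta_n+s$. So $I_o$ leads strictly.

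By (3.3) and (3.6), $P(E_j)\le Ch\,e^{-c_3t_jk}$. When $c_3k\ge2$, it follows that
$$\sum_jP(E_j)\le Ce^{-c_3t_*k/2}\,h\sum_j(1+|y_j|)^{-\gamma}\le Ce^{-ck}.\qquad∎$$

**Lemma 3.3.** For each $\epsilon>0$ there is $\omega$ with the following property. Let the $Y_i$ be i.i.d. $N(0,\omega^2)$, and let the $w_i\ge0$ be arbitrary deterministic weights, at most $m$ of them positive. Then, for $h$ below an absolute constant,
$$P(|\Theta_n|>1)\ge e^{-\epsilon k(mh)}/50 .$$

**Proof.** We may assume that exactly $m\ge1$ indices are active. Put $\lambda=mh$ and $k=k(\lambda)$. Take $\omega\ge24$ and put $u=24/\omega$. Let $I_j=[jh,(j+1)h]$, with window $W_j$ containing $N_j$ active responses.

We have $\lambda/k\le(1+\ell/\lambda)^{-1/2}$. Lemma 3.1(ii), with $C=1$ and $p=\lceil4k\rceil$, therefore shows that all $N_j\le12k$, except with probability $h$.

By averaging, there is a cell $I_o\subset[2,3]$ for which the event $D=\{\operatorname{dist}(\Theta_n,W_o)\le h\}$ satisfies
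$$P(D)\le12h\,P(|\Theta_n|>1).$$
Since $EN_o\le3k/\omega$, we have $P(N_o>uk)\le1/8$.

For $I_j$ meeting $[-1,1]$, let $E_j=\{\Theta_n\in I_j,\ N_j\le12k,\ N_o\le uk\}$. Translate all active responses in $W_j$ into $W_o$, and move nothing else. The translated peak is at least as high as before and carries the index $i^*$. At distance greater than $h$ from $W_o$, the function $F$ has not increased, and no new response has come within $h$. By the tie rule, the image of $E_j$ lies in $D$.

Once the set of moved indices is fixed, this map is a translation. It lowers the joint density by at most the factor $e^{96k/\omega^2}$. An image has $N\le13k$ active responses in $W_o$, and a preimage is determined by specifying those that were already there. So there are at most
$$\sum_{i\le uk}\binom Ni\le u^{-uk}(1+u)^{13k}$$
preimages. For large $\omega$ we obtain $P(E_j)\le e^{\epsilon k}P(D)$.

Summing over at most $3/h$ cells gives
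$$P(|\Theta_n|\le1)\le\tfrac18+h+36e^{\epsilon k}P(|\Theta_n|>1),$$
which proves the lemma. ∎

**Lemma 3.4.** Assume A1–A4, with the Gaussian $K_1$ and i.i.d. covariates whose density is continuous and positive at $x$. Put
$$r_n^2=(\log n/n)^{2/d}+16h^2\log n.$$
Let $\widehat F$ and $\widehat\Theta_n$ be obtained by setting $w_i=0$ when $\|X_i-x\|>r_n$. Then $P(|\Theta_n(x)-\widehat\Theta_n|\le2h)\to1$.

**Proof.** Let $M=\max\widehat F$. With probability tending to one, some $X_i$ is within $(\log n/n)^{1/d}$ of $x$. In that case $0\le F-\widehat F\le n^{-7}M$.

The quantity $T_i=\max_{|y-Y_i|\ge h}\widehat F(y)$ does not depend on $X_i$. Let $E_i$ be the event that $\|X_i-x\|\le r_n$, that $i$ contributes at least $M/n$ at some maximizer of $\widehat F$, and that $M\le(1+n^{-5})T_i$.

Fix all variables except $X_i$. If two values $w<w'$ of $w_i$ are compatible with $E_i$, then
$$(1+n^{-5})T_i\ge M(w')\ge M(w)\Big(1+\frac{w'/w-1}{n}\Big),\qquad M(w)\ge T_i .$$
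Thus $w'/w\le1+n^{-4}$, and $X_i$ is confined to a shell of volume $O(n^{-2})$. For covariate values near $x$, the joint density is bounded by an integrable function of $y$. Hence $P(E_i)=O(n^{-2})$.

Outside $\bigcup E_i$, the largest contributor $i$ at $\widehat\Theta_n$ satisfies $T_i+n^{-7}M<M$. Both estimates are then within $h$ of $Y_i$. ∎

**Lemma 3.5.** Let $(X_i)$ be stationary and $\tilde\rho$-mixing. If the number $N(B)$ of $X_1,\dots,X_n$ in a set $B$ has mean $\nu\ge1$, then for every $p\ge2$,
$$P(|N(B)-\nu|>\nu/2)\le C_p\nu^{-p/2}.$$
Suppose also that A4 and A5 hold and that $\min_{C_n}k_n(x)\to\infty$. Then, with probability tending to one, the counting hypotheses of Lemma 3.2 hold at every $x\in C_n$, with $mh\ge c\lambda_n(x)$.

**Proof.** Centred $\tilde\rho$-mixing variables satisfy
$$E\Big|\sum\xi_i\Big|^p\le C_p\Big\{\sum E|\xi_i|^p+\Big(\sum E\xi_i^2\Big)^{p/2}\Big\},$$
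where $C_p$ depends only on $p$, a lag $j$, and a bound on $\tilde\rho(j)$ below $1$ (Utev and Peligrad [10]). Apply this to centred indicators and use Markov's inequality.

For the second statement, (3.1) gives $\lambda_n(x)\ge\ell h^{1/4}$ on $C_n$ for large $n$. By A5, the balls of radii $r_0h$ and $\sqrt h$ about $x$ have mean counts at least
$$c\lambda_n(x)/h\ge ch^{-3/4}\quad\text{and}\quad c\lambda_n(x)h^{-1-d/2}\ge c\ell h^{-5/4}.$$
By A4 these exceed a fixed positive power of $n$. Take $p$ large and sum over $C_n$. ∎

## 4. Proof of the main results

**Proof of Theorem 2.1.** (i) The statement at a fixed point follows from Lemmas 3.2 and 3.5 with $C_n=\{x\}$.

For the forecast we use a recurrence count of Kac's type. Partition $[-R,R]^d$ into $N\le C_Rr^{-d}$ cells of diameter at most $r$. Call a time $t$ *isolated* if $X_t$ lies in a cell that contains fewer than $m$ of $X_{t-n},\dots,X_{t-1}$. Among the times $n+1,\dots,2n$, only the first $m$ visits to each cell can be isolated. By stationarity,
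$$P(n+1\text{ is isolated})\le Nm/n .$$

With $r=r_0h$ and $m=\lceil\eta nh^d\rceil$, this bound is at most $C_R'\eta$ for large $n$. With $r=\sqrt h$ and $m=\lceil h^{-5/4}\rceil$, it tends to zero by (2.1), because $d/2+5/4<d+1$.

Condition on all covariates and apply Lemma 3.2 at $x=X_{n+1}$. Since $k(\eta nh^{d+1})\to\infty$,
$$\limsup_nP\big(|\Theta_n(X_{n+1})-\Theta(X_{n+1})|>\epsilon\big)\le P(X_1\notin[-R,R]^d)+C_R'\eta .$$
Let $\eta\to0$ and then $R\to\infty$.

(ii) Along a subsequence, $nh^{d+1}\le h^{2c}$ for some $c\in(0,1/2)$. Fix $x$. The number $m$ of covariates within $r_n\ge h$ of $x$ is $O_P((1+nh^d)(\log n)^d)$. By A4, with probability tending to one, $mh\le h^c$ and hence $k(mh)\le1/c$.

Take the responses of Lemma 3.3 with $\epsilon=1$. In the Gaussian case, apply that lemma to the truncated weights and use Lemma 3.4. Along the subsequence,
$$\liminf P(|\Theta_n(x)|>1/2)\ge e^{-1/c}/50\qquad\text{for every }x,$$
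whereas $\Theta\equiv0$. Since $X_{n+1}$ is independent of the sample, Fatou's lemma gives the same bound at $X_{n+1}$. ∎

**Proof of Theorem 2.2.** Condition (2.2) implies $\min_{C_n}k_n(x)\to\infty$. By Lemmas 3.2 and 3.5 and by (3.1), the probability of an error greater than $\epsilon$ somewhere on $C_n$ is at most
$$o(1)+C\sum_{x\in C_n}e^{-ck_n(x)}\longrightarrow0.$$

Suppose now that (2.2) fails. Then, for some $\epsilon>0$ and along a subsequence,
$$s_n=\sum_{x\in C_n}e^{-\epsilon k_n(x)}\ge\epsilon.$$
Let $m(x)$ be the number of active indices at $x$. By A5 and Markov's inequality, there is $B\ge1$ such that $P(m(x)h>B\lambda_n(x))\le1/4$. By Markov's inequality again, with probability at least $1/2$, the points with $m(x)h\le B\lambda_n(x)$ contribute at least $s_n/2$ to the sum. At these points $k(m(x)h)\le Bk_n(x)$.

Take the responses of Lemma 3.3 for the parameter $\epsilon/B$. Distinct points of $C_n$ have disjoint active sets, so their estimates are independent given the covariates. Therefore
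$$P\Big(\max_{C_n}|\Theta_n(x)|>1\Big)\ge\tfrac12\big(1-e^{-\epsilon/100}\big)$$
along the subsequence. ∎

**Proof of Theorem 2.3.** Write $k_n=k_n(x)$ and $\lambda_n=\lambda_n(x)$, and assume $\Theta(x)=0$. Put $p=k_n$ in case (i) and $p=\lfloor\kappa\rfloor$ in case (ii). For the Gaussian kernel, Lemma 3.4 allows us to work with the truncated weights.

Since $\liminf k_n>1$, (3.1) shows that $nh^d$ exceeds a positive power of $n$. The number $m$ of active indices satisfies $mh=O_P(\lambda_n)$, or $mh=O_P(\lambda_n(\log n)^{d/2})$ in the Gaussian case. By Lemma 3.5, for each $\eta>0$, at least $c_\eta\lambda_n/h$ weights exceed $1-\eta$ with probability tending to one. Under our hypotheses, multiplying $\lambda_n$ by any of these factors changes $k(\lambda_n)$ only by a factor $1+o(1)$.

*Step 1: blocks.* Fix an integer $L\ge5$. Partition $\mathbb R$ into blocks of length $Lh$ with endpoints in $h\mathbb Z$. The *core* of a block consists of its points at distance at least $2h$ from its endpoints. There are $L$ such partitions, and a point misses the cores in at most four of them. We can therefore choose a nonrandom partition for which $\Theta_n(x)$ lies in a core with probability at least $1-4/L-o(1)$.

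Say that a block leads if its core does. Let $y_j$ be the centre of block $j$, and $N_j$ its number of active responses. There is a sequence $\zeta_n\to0$, equal to zero in case (ii), such that
$$P\big(\text{some block }j\text{ leads and }|N_j-p|\le\zeta_np\big)\to1,\qquad \sup_jP(N_j>\zeta_np)\to0.\tag{4.1}$$

Indeed, Lemma 3.1(ii) gives the upper bound on the leader's count. For the lower bound, apply Lemma 3.1(i) to the indices with $w_i>1-\eta$ and to intervals of length $\eta h$ inside the cores near $0$. For every $\theta<1$, with probability tending to one, the maximum over the cores is at least
$$(1-\eta)\lfloor\theta k_n\rfloor\min_{|v|\le\eta}K_2(v).$$
Each observation contributes at most $1$, so the same bound holds for the leader's count. Take $\eta$ small and $\theta$ close to $1$. In case (ii) the count is an integer and $p<\kappa<p+1$, so it equals $p$. The second part of (4.1) follows from $E(N_j\mid X_1,\dots,X_n)\le Cmh=o_P(p)$.

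*Step 2: exchanging two blocks.* Put
$$\varphi_j=\frac{f(y_j|x)}{f(0|x)},\qquad \pi_j=P\big(j\text{ leads},\ |N_j-p|\le\zeta_np\big).$$
Let $\bar\varphi_j$ be the supremum of $f(y|x')/f(0|x)$ over $y$ in block $j$ and $x'$ within the active radius of $x$. This radius is $O(h\sqrt{\log n})$.

Fix a nondegenerate compact interval $J$. In case (i), let $\mathcal J=\{j:\sqrt p\,y_j\in J\}$. In case (ii), take $J\subset\{f(\cdot|x)>0\}$ and let $\mathcal J=\{j:y_j\in J\}$. Choose $o\in\mathcal J$ minimizing $\pi_j/\varphi_j^p$, and call the minimum $c_n$.

Exchange the active responses of blocks $j$ and $o$ by translation. This preserves Lebesgue measure. Since ties are broken by index, it maps
$$\{j\text{ leads},\ N_j=a,\ N_o=b\}\quad\text{onto}\quad\{o\text{ leads},\ N_o=a,\ N_j=b\}.$$
Comparing conditional densities and integrating over the covariates gives
$$P\big(j\text{ leads},\ |N_j-p|\le\zeta_np,\ N_o\le\zeta_np\big)\le(1+o(1))\,c_n\,\bar\varphi_j^{\,p(1-2\zeta_n)},\tag{4.2}$$
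uniformly over the following ranges of $j$.

- In case (ii), take all $j$. Here $a=p$ and $b=0$, and the densities on block $o$ are $f(y_o|x)(1+o(1))$.
- In case (i), take $y_j$ in a small fixed neighbourhood of $0$ on which $1/2\le f(y|x)/f(0|x)\le e^{-y^2/(4\sigma^2)}$. There are $O(\ell)$ moved points, each with a relative density error $O(h\sqrt{\log n})$. The density ratio is therefore $(1+o(1))(\varphi_j/\varphi_o)^{a-b}$. Now use $p(1-2\zeta_n)\le a-b\le p(1+\zeta_n)$ and $\varphi_o^{-p\zeta_n}\to1$.

*Step 3: the limit.* By (4.1), and by Theorem 2.1(i) in case (i), the left sides of (4.2) sum to at least $1-4/L-o(1)$. Since $\pi_j\ge c_n\varphi_j^p$ on $\mathcal J$,
$$\sum_{j\in\mathcal J}\pi_j\ge\big(1-4/L-o(1)\big)\,\frac{\sum_{j\in\mathcal J}\varphi_j^p}{\sum_j\bar\varphi_j^{\,p(1-2\zeta_n)}} ,$$
where the denominator runs over the range of (4.2).

The fraction is a ratio of Riemann sums. By dominated convergence it tends to $Q(J)$, where $Q$ is the limit law in the statement. The dominating function is Gaussian in case (i), and comes from A2 in case (ii).

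The estimate lies in the leading block except with probability $4/L+o(1)$. Let $L\to\infty$. Every open interval then has lower limiting probability at least its $Q$-measure, for $\sqrt{k_n}\,\Theta_n(x)$ in case (i) and for $\Theta_n(x)$ in case (ii). The portmanteau theorem completes the proof. ∎

**Example for Remark 2.3.** Take the kernels and bandwidth of Theorem 2.3(i), with A3(a). Let $\xi_i=(X_i',Y_i')$ be i.i.d. standard normal vectors in $\mathbb R^{d+1}$. Put $(X_i,Y_i)=\xi_{i-1}$ if $Y_{i-1}'$ and $Y_i'$ both lie in $[1,2]$, and $(X_i,Y_i)=\xi_i$ otherwise. The pairs are stationary, have the law of $\xi_1$, and satisfy $\tilde\rho(2)=0$.

Split time into disjoint triples. If the first response $Y'_i$ of a triple is outside $[1,2]$ and the other two are inside, its middle observation appears twice. Condition on the $X_i'$ and on these patterns, and apply Lemma 3.1(i) to the doubled observations as in Step 1 above. This gives $\max F\ge(2-o_P(1))k_n(x)$.

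At distance greater than $h$ from $[1,2]$, the function $F$ is that of the independent sample. There it is at most $(1+o_P(1))k_n(x)$, by Lemma 3.1(ii) applied to two shifted partitions of mesh $4h$. Thus $\Theta_n(x)$ is within $h$ of $[1,2]$ with probability tending to one, although $\Theta(x)=0$.
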